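\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\val}{val}

\title{Bilinear Inversion from the Entrywise Product of Generic Signals\\ in Arbitrary Subspaces: An Exact Count of the Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of two vectors from their noiseless entrywise product when they lie in two fixed subspaces of $\CC^L$. The subspaces are arbitrary, except that neither lies in a coordinate hyperplane. We determine the number of solutions, up to scaling, for generic signals. When this number is finite, two reductions split the problem into a square system, whose count is known, and irreducible overdetermined systems. We prove that an irreducible overdetermined system has a unique solution unless, after rescaling coordinates, the subspaces are equal, are orthogonal complements, or consist of polynomials sampled at common nodes. For real subspaces, almost every pair of signals is determined by its product and its signs if and only if almost every pair is determined by its product alone. We also give a randomized test for uniqueness that uses polynomially many arithmetic operations. Special cases include a complete answer for partial Fourier subspaces of prime length and the Jackson--Jord\'an theorem on global rigidity in the plane.
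\end{abstract}

\section{Introduction}

This paper concerns the bilinear inverse problem of finding $w$ and $x$ from $y=w\circ x$, where $\circ$ is the entrywise product and the unknowns lie in given subspaces $B$ and $C$ of dimensions $K$ and $N$. Self-calibration and blind demodulation have this form, and so does blind deconvolution after a Fourier transform. Since $(cw,c^{-1}x)$ has the same product as $(w,x)$, recovery is always understood up to scaling.

The basic recovery guarantees take at least one subspace to be random. This is the case for the lifted convex program of \cite{ARR} and the gradient method of \cite{LLSW}. It is also the case for the BranchHull program of Aghasi, Ahmed, Hand and Joshi \cite{BH}, which recovers real signals with known signs from about $2(K+N)$ measurements when both subspaces are Gaussian. In applications the subspaces are often dictated by the physics, and \cite{BH} asks for a theory of deterministic subspaces, such as partial Fourier spaces. Such a theory must first say for which subspaces the problem is well posed, and whether the signs enlarge that class.

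For \emph{generic} subspaces, about $K+N$ measurements identify a given pair of signals \cite{LLB}, and $2(K+N)-4$ identify all pairs \cite{KK}. These results do not apply to a prescribed pair of subspaces, and some natural pairs are ambiguous for every $L$ \cite{CM}. For prescribed subspaces, Bernstein \cite{Ber} characterized when the number of solutions is finite. Clarke et al.\ \cite{Cla} computed that number in the square case $L=K+N-1$, where it depends only on the matroids of $B$ and $C$. When $L\ge K+N$, which is the usual regime in signal recovery, the matroids no longer determine it.

We give the count for every $L$. The idea is that all solutions of one instance see the same second-order geometry of the set of noiseless measurements. Comparing two solutions produces a matrix that is both Hankel and skew-symmetric, and hence zero. This forces $B$ and $C$ to be related in one of three ways.

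\subsection{Problem Formulation}

A \emph{pair} consists of subspaces $B,C\subset\CC^L$, of dimensions $K$ and $N$, neither contained in a coordinate hyperplane. A \emph{solution} for $y$ is an element $(w,x)\in B\times C$ with $w\circ x=y$, taken up to scaling. Let
\[
d=d(B,C)\in\{1,2,\dots,\infty\}
\]
be the number of solutions for $y=w\circ x$ when $(w,x)$ is generic, that is, outside a proper algebraic subset of $B\times C$. Thus $d=1$ says that almost all signals are identifiable. This always holds if $K=1$ or $N=1$.

For $S\subset[L]$, let $B|_S$ be the projection of $B$ onto the coordinates in $S$. Put
\[
r_B(S)=\dim B|_S,\qquad \kappa_B(S)=r_B(S)+r_B(S^c)-K,\qquad f(S)=r_B(S)+r_C(S)-1 .
\]
The number $f(S)$ counts the unknowns that the measurements in $S$ can see. For a partition $\pi$ of $[L]$, let $f(\pi)=\sum_{S\in\pi}f(S)$. The pair is \emph{square} if $L=K+N-1$. It is \emph{overdetermined} if $f(\pi)\ge K+N$ for every partition with at least two parts. For the partition into singletons, this inequality reads $L\ge K+N$.

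A \emph{cut} is a set $S$ with $2\le|S|\le L-2$ and $\kappa_B(S)=\kappa_C(S)=1$. For such a set there is, up to scale, one nonzero linear functional $\beta$ on $B$ that can be computed from $w|_S$ and also from $w|_{S^c}$. Let $\gamma$ be the corresponding functional on $C$. The two \emph{pieces} of the cut are the pair
\[
\{(w|_S,\beta(w)):w\in B\},\qquad \{(x|_S,\gamma(x)):x\in C\}
\]
in $\CC^{|S|+1}$, and the same pair for $S^c$. An overdetermined pair is \emph{irreducible} if it has no cut.

Finally, let $w\in B$ and $x\in C$ have no zero entries. We identify $\CC^\pi$ with the vectors that are constant on each part of $\pi$. The \emph{collapse} of the pair along $\pi$ is
\[
B_\pi(w)=\{\sigma\in\CC^\pi:\sigma\circ w\in B\},\qquad C_\pi(x)=\{\sigma\in\CC^\pi:\sigma\circ x\in C\}.
\]
It is the problem that remains when both signals are known up to scale on each part.

\subsection{Main Results}

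Write $A\sim A'$ if $A'=\varphi\circ A$ for a vector $\varphi$ with no zero entries. For $t\in\CC^L$ with distinct entries, let $P_j(t)=\spn(\one,t,\dots,t^{j-1})$, with entrywise powers. Orthogonality refers to the bilinear form $u^\intercal v$. We call a pair
\begin{itemize}
\item \emph{polynomial} if $B\sim P_K(t)$ and $C\sim P_N(t)$ for the same $t$;
\item \emph{dual} if $C\sim B^\perp$;
\item \emph{symmetric} if $C\sim B$.
\end{itemize}

\begin{theorem}[Irreducible Case]\label{thm:irr}
Let $(B,C)$ be an irreducible overdetermined pair with $K,N\ge2$. Then $d=1$ if and only if the pair is not polynomial, dual or symmetric. For a polynomial pair, $d=\binom{K+N-2}{K-1}$. For a dual pair, $d$ is the beta invariant of the matroid of $B$. For a symmetric pair that is neither polynomial nor dual, $d=2$.
\end{theorem}

The next theorem reduces an arbitrary pair to this case. Part (a) is due to Bernstein \cite{Ber}.

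\begin{theorem}[General Case]\label{thm:gen}
Let $(B,C)$ be any pair.
\begin{enumerate}
\item[(a)] $d<\infty$ if and only if $f(\pi)\ge K+N-1$ for every partition $\pi$.
\item[(b)] Suppose $d<\infty$, and let $\pi$ have the most parts among the partitions with $f(\pi)=K+N-1$. Then $(B|_S,C|_S)$ is overdetermined for each $S\in\pi$. For generic $(w,x)$, the collapse along $\pi$ is square and
\begin{equation}\label{eq:prod}
d(B,C)=d\bigl(B_\pi(w),C_\pi(x)\bigr)\prod_{S\in\pi}d(B|_S,C|_S).
\end{equation}
\item[(c)] If an overdetermined pair has a cut, then both pieces are overdetermined, and $d$ is the product of their counts.
\end{enumerate}
\end{theorem}

The pieces of a cut have fewer coordinates, so repeated use of (c) ends in irreducible pairs. The square factor in \eqref{eq:prod} is the flip product of its two matroids, which is computed by the recursion in \cite[Theorems 1.3 and 1.4]{Cla}. This determines $d$ for every pair.

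We now turn to the setting of \cite{BH}. For real subspaces, $d$ denotes the count of their complexifications.

\begin{theorem}[Known Signs]\label{thm:sign}
Let $(B,C)$ be a pair of real subspaces. The following are equivalent.
\begin{enumerate}
\item[(i)] $d=1$.
\item[(ii)] Almost every real $(w,x)\in B\times C$ is the only real solution for $w\circ x$.
\item[(iii)] Almost every real $(w,x)\in B\times C$ is the only real solution for $w\circ x$ with the signs $\sign(w)$ and $\sign(x)$.
\end{enumerate}
Moreover, if $d<\infty$, then all $d$ solutions are real for a nonempty open set of real signals.
\end{theorem}

Whether $d=1$ can be decided without searching over partitions or cuts.

\begin{theorem}[Test]\label{thm:test}
Let $(B,C)$ be any pair. For generic choices of $w$, $x$ and $\lambda$, and hence with probability one for Gaussian choices, the following procedure is correct.
\begin{enumerate}
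\item Choose $(w,x)\in B\times C$ and set $T=x\circ B+w\circ C$. If $\dim T<K+N-1$, report $d=\infty$.
\item Choose $\lambda\in T^\perp$. Let $B'\subset B$ and $C'\subset C$ be the left and right kernels of the bilinear form $\lambda^\intercal(u\circ v)$. Divide $B'$ entrywise by $w$, and $C'$ by $x$.
\item While an equation $\sigma_e=\sigma_{e'}$ holds on one of the two spaces but not on the other, impose it on the other.
\item Report $d=1$ if both spaces now equal $\spn(\one)$, and $1<d<\infty$ otherwise.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

Theorem \ref{thm:sign} clarifies the role of signs in BranchHull. They make the relaxation convex, but they do not enlarge the class of subspaces on which almost every signal is identifiable. This statement concerns all sign patterns together. An individual pattern can do better. For example, if $B=C$ and $d=2$, then the signs decide between $(w,x)$ and $(x,w)$ whenever $\sign(w)\neq\pm\sign(x)$.

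When $B=C$ is the space of edge differences of a graph, our problem is the complex form of recovering a planar framework from its edge lengths \cite{Ber,Cla}. For these pairs, Theorem \ref{thm:irr} gives the theorem of Jackson and Jord\'an \cite{JJ}, and product formulas like those in Theorem \ref{thm:gen} appear in \cite{JO}. The proof in \cite{JJ} builds graphs inductively, whereas ours is algebraic.

Several of our tools come from earlier work. The vector $\lambda$ in Theorem \ref{thm:test} is the stress of \cite{Con,GHT}, and its kernels describe a tangential contact locus, as in tensor identifiability \cite{CO}. For general pairs the rank of the stress does not decide uniqueness. If $K\ne N$, one of the kernels has dimension at least two even when $d=1$. This is the reason for Step 3, and for most of the work in Theorem \ref{thm:irr}. The dual and polynomial pairs occur in the Vosper theorem for codes of Mirandola and Z\'emor \cite{MZ}, and the end of Lemma \ref{lem:vosper} follows their argument. The count for dual pairs is due to Varchenko \cite{Var} and Orlik and Terao \cite{OT}. The bipartite graph in Lemma \ref{lem:real} is the one used in \cite{Ber}.

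Our results are about uniqueness for generic signals and noiseless data. They give neither an efficient recovery algorithm nor a noise bound. It would be interesting to know which identifiable pairs admit recovery by a convex program.

\subsection{Organization of the paper}

Section \ref{sec:not} fixes notation. Section \ref{sec:proofs} begins with two general lemmas and then proves the four theorems in order. Section \ref{sec:ex} treats full spark subspaces, partial Fourier subspaces and planar frameworks.

\subsection{Notation}\label{sec:not}

From now on we write $uv$ and $u/v$ for entrywise operations. The indicator vector of $S$ is $\one_S$, and the vectors $\one_{\{e\}}$ are the \emph{coordinate vectors}. We view the coordinates as linear functionals on a subspace $A$. A \emph{basis} of $A$ is a maximal independent set of coordinates. We call $A$ \emph{simple} if any two coordinates are independent, and \emph{3-connected} if $\kappa_A(S)\ge\min(2,|S|,|S^c|)$ for all $S$.

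Let $X$ be the Zariski closure of $\{wx:w\in B,\,x\in C\}$, and let $X_S$ be the same variety for $(B|_S,C|_S)$. We use three properties of a pair.
\begin{itemize}
\item It is \emph{rigid} if $d<\infty$, or equivalently if $\dim X=K+N-1$. A set $S$ is rigid if $(B|_S,C|_S)$ is.
\item It is \emph{linear} if it is rigid and $X$ is a linear space.
\item It is \emph{separating} if $2\le d<\infty$ and, for any two different solutions $(w,x)$ and $(w',x')$ of a generic instance, the ratio $w'/w=x/x'$ has distinct entries. Both subspaces of a separating pair are simple.
\end{itemize}

\section{Technical Proofs}\label{sec:proofs}

For a rigid pair, fix a dense Zariski-open cone $X^\circ\subset X$ of smooth points with no zero entries, over which the solutions form an unramified $d$-sheeted cover. At each solution $(w,x)$ for $y\in X^\circ$, we have $T_yX=xB+wC$. The cover is irreducible. After shrinking $X^\circ$, we may therefore assume that all solutions over it are generic. We may also assume that the list of partitions into level sets of $w'/w$, as $(w',x')$ runs over the solutions for $wx$, does not depend on $(w,x)$.

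We often use the following \emph{restriction principle}. Suppose that subspaces $B_1\subset B$ and $C_1\subset C$ contain one solution over $X^\circ$. Then a generic element of $B_1\times C_1$ has its product in $X^\circ$. So $(B_1,C_1)$ is rigid, and its generic solutions are the solutions of $(B,C)$ that lie in $B_1\times C_1$. This applies in particular to collapses.

We also use a standard fact about matrices $M(z)$ that depend linearly on $z$:
\begin{equation}\label{eq:maxrank}
\text{if the rank is maximal at $z_0$, then }M(z)\ker M(z_0)\subset\operatorname{im}M(z_0)\text{ for all }z.
\end{equation}
The first lemma is Bernstein's theorem. We include a short proof.

\begin{lemma}\label{lem:dim}
$\dim X=\min_\pi f(\pi)$.
\end{lemma}
\begin{proof}
For each $\pi$ we have $\dim X\le\sum_{S\in\pi}\dim X_S\le f(\pi)$. If the pair is rigid, the one-part partition gives equality. Otherwise, at a generic $(w,x)$, the differential $(u,v)\mapsto ux+wv$ has a kernel vector $(\theta w,-\theta x)$ with $\theta$ nonconstant. By \eqref{eq:maxrank}, its image $T$ satisfies $\theta T\subset T$. So $T$ is the direct sum of its projections to the level sets $S$ of $\theta$, and $\dim X=\sum\dim X_S$. Induction on $L$ finishes the proof.
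\end{proof}

\begin{lemma}\label{lem:tight}
If the pair is rigid and $f(\pi)=K+N-1$, then each part of $\pi$ is rigid, the generic collapse is square, and \eqref{eq:prod} holds.
\end{lemma}
\begin{proof}
Let $U(B,C)$ be the variety of signals $(w,x)$ with no zero entries, modulo scaling. The product map is generically finite and factors as
\[
U(B,C)\longrightarrow\prod_{S\in\pi}U(B|_S,C|_S)\longrightarrow\prod_{S\in\pi}X_S .
\]
The first two varieties are irreducible and have the same dimension. So both maps are dominant and generically finite, and their degrees multiply. The fiber of the first map through $(w,x)$ consists of the signals $(\sigma w,x/\sigma)$ with $\sigma\in\CC^\pi$, which are the solutions of the collapse. That map is also open near a generic point, so the products of the collapse fill an open subset of $\CC^\pi$. Since the collapse is rigid, it is square.
\end{proof}

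\subsection{Proof of Theorem \ref{thm:irr}}

We first classify separating pairs that are linear, and then remove the assumption of linearity. Last, we show that an ambiguous irreducible pair must be separating.

\begin{lemma}\label{lem:two}
A linear pair with $L\ge2$ and with $B$ and $C$ simple has $d\ge2$.
\end{lemma}
\begin{proof}
Let $I$ be a basis of $X$. Since $f(I)\ge\dim X_I=K+N-1$, projection to $I$ is injective on $B$, $C$ and $X$. So we may assume that the pair is square and $X=\CC^L$. Then $f(S)\ge|S|$ for all nonempty $S$.

Take a minimal $S$ with $|S|\ge2$ and $f(S)=|S|$. Simplicity gives $|S|\ge3$. By Lemma \ref{lem:tight}, applied to the partition into $S$ and singletons, it suffices to treat $S=[L]$. Thus $f(F)\ge|F|+1$ whenever $2\le|F|<L$.

Fix a coordinate $e$. Since $f([L]\setminus e)\ge L$, deleting $e$ is injective on $B$ and $C$. Consider the pair on $[L]\setminus e$ formed by $\{w\in B:w_e=0\}$ and $C$. Its function $f'$ satisfies
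\[
f'(F)=r_B(F\cup e)+r_C(F)-2\ge f(F\cup e)-2\ge|F|
\]
for nonempty $F\subsetneq[L]\setminus e$, and $f'([L]\setminus e)=L-1$. By Lemma \ref{lem:dim}, its products are dense in $\CC^{L-1}$.

Hence a generic $y$ with $y_e=0$ has a solution with $w_e=0\ne x_e$, at which the differential of the product map is onto $\CC^L$. By symmetry it has another such solution with $x_e=0\ne w_e$. By the inverse function theorem, every nearby $y$ has at least two solutions.
\end{proof}

\begin{lemma}\label{lem:lincol}
Let $S$ be a rigid set of a linear pair, and let $\pi$ consist of $S$ and singletons. Any rigid collapse along $\pi$ is linear.
\end{lemma}
\begin{proof}
The collapse at $(w,x)$ has dimensions $K-r_B(S)+1$ and $N-r_C(S)+1$. If it is rigid, its products form a variety of dimension $K+N-f(S)$. After multiplication by $wx$, they lie in the linear space $\{y\in X:y|_S\in\spn((wx)|_S)\}$, which has the same dimension.
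\end{proof}

\begin{lemma}\label{lem:vosper}
Let $(B,C)$ be linear and separating, with $L\ge K+N$, and suppose that neither subspace contains a coordinate vector. The pair is dual if $L=K+N$ and polynomial if $L>K+N$. In both cases $B$ and $C$ are 3-connected.
\end{lemma}
\begin{proof}
Note that $K,N\ge2$ by simplicity. We claim that no rigid set $S$ has $|S|\ge2$ and $f(S)<K+N-1$. Otherwise, take a maximal such $S$ and collapse it at generic $(w,x)$. The collapse is linear by Lemma \ref{lem:lincol}, and it has one solution because the pair is separating. By Lemma \ref{lem:two}, one of its subspaces, say $B_\pi(w)$, is not simple.

It follows that some coordinate $e\notin S$ of $B$ lies in the span of the coordinates in $S$. If not, there would be a nontrivial combination of two coordinates outside $S$ that lies in this span and vanishes at $w$. For two given coordinates, a combination in the span is unique up to scale, and it is nonzero because $B$ is simple. So it does not vanish at a generic $w$.

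A solution on $S$ now determines $w_e$ and hence $x_e$, so $S\cup e$ is rigid. By maximality, $f(S\cup e)=K+N-1$. Therefore $r_B(S)=K$, $r_C(S)=N-1$ and $\dim X_S=\dim X-1$. Take a nonzero $v\in C$ that vanishes on $S$. Then $vB\subset X$ vanishes on $S$, so $\dim vB\le1$. Since $B$ is simple, $v$ has only one nonzero entry. This contradiction proves the claim.

A minimal dependent set $S$ of coordinates of $X$ is rigid by Lemma \ref{lem:dim}, because $\dim X_S=|S|-1$ while every nontrivial partition of $S$ has $f\ge|S|$. The claim thus shows that any $K+N-1$ coordinates of $X$ are independent.

Let $L=K+N$. Then $X=\lambda^\perp$ where $\lambda$ has no zero entries, so $\lambda C=B^\perp$ by dimension. Consequently $\kappa_B=\kappa_C$ and $f(S)=|S|+\kappa_B(S)-1$. Singletons have $\kappa_B=1$. If $2\le|S|\le L-2$, then $\dim X_S=|S|$ and $S$ is not rigid, so $\kappa_B(S)\ge2$.

Let $L>K+N$, and take $S$ of size $K+N+1$. The space $X_S^\perp$ is spanned by $\lambda$ and $t\lambda$, where $\lambda$ has no zero entries and $t$ has distinct entries. The space $A=B|_S$ has dimension $K$, and it contains no coordinate vector because $X_S$ contains none. Since $\lambda(A+tA)\perp C|_S$, we have $\dim(A+tA)\le\dim A+1$.

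These properties imply that $A=gP_K(t)$ for some vector $g$. Indeed, a nonzero space without coordinate vectors is not invariant under $t$. So $A^-=\{u\in A:tu\in A\}$ has codimension one in $A$, and $A^-+tA^-=A$ if $A^-\neq0$. Induction on the dimension applies to $A^-$. In the same way $C|_S=g'P_N(t)$.

Thus the coordinates in $S$ of $B$ and of $C$ lie on two rational normal curves, at the same parameter values. A rational normal curve in $\mathbb P^{j-1}$ is determined by $j+2$ of its points \cite[Theorem 1.18]{Har}. Fixing $K+N$ coordinates and varying the last one, we see that the two curves and the identification between them do not change. So the pair is polynomial, the nodes being distinct by simplicity. Finally, $r_B(S)=\min(|S|,K)$ with $2\le K\le L-2$, so $B$ is 3-connected, and likewise $C$.
\end{proof}

The next lemma finds, inside any rigid pair, a linear pair with the same solutions. We call it the \emph{contact pair}.

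\begin{lemma}\label{lem:contact}
Let $(B,C)$ be rigid, let $y_0\in X^\circ$ be generic, and let $\lambda\perp T_{y_0}X$ be generic. Let $B'$ and $C'$ be the kernels of $\Omega(u,v)=\lambda^\intercal(uv)$ on $B\times C$.
\begin{enumerate}
\item[(a)] The pair $(B',C')$ is linear, and its space of products $X'$ contains $y_0$. For $y\in X'\cap X^\circ$, all $d$ solutions lie in $B'\times C'$.
\item[(b)] Let $m$ be the rank of $\Omega$, and choose $b_1,\dots,b_m\in B$ and $c_1,\dots,c_m\in C$ with $\Omega(b_i,c_j)=\delta_{ij}$. For any solution $(w,x)$ for $y\in X'\cap X^\circ$, the $2m$ vectors $xb_i,wc_i$ are independent modulo $X'$. The quadratic form
\begin{equation}\label{eq:form}
\eta\longmapsto\sum_{i=1}^m\eta^\intercal(xb_i)\;\eta^\intercal(wc_i),\qquad\eta\in X'^{\perp},
\end{equation}
is the same for all solutions for $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any solution $(w,x)$ for $y\in X^\circ$, we have $\lambda\perp T_yX=xB+wC$ if and only if $(w,x)\in B'\times C'$. By the biduality theorem \cite[Chapter 1]{GKZ}, the smooth points at which a generic tangent hyperplane touches an irreducible complex cone form an open subset of a linear space. This proves (a). If $X=\CC^L$, then $\lambda=0$ and the lemma is trivial.

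For (b), we have $X'=xB'+wC'$, and counting dimensions shows that the vectors $xb_i,wc_i$ form a basis of $T_yX/X'$. The function $z\mapsto\lambda^\intercal z$ on $X$ has a critical point at $y$, so its Hessian does not depend on the choice of chart. In the chart given by $(w,x)$,
\[
\lambda^\intercal\bigl((w+u)(x+v)\bigr)=\Omega(u,v).
\]
So the Hessian descends to a nondegenerate form on $T_yX/X'$, which pairs $xb_i$ with $wc_i$ and is zero on all other pairs of basis vectors. Its inverse is \eqref{eq:form}, up to an absolute constant.
\end{proof}

We now come to the central step.

\begin{lemma}\label{lem:core}
Let $(B,C)$ be separating, with $L\ge K+N$, and suppose that neither subspace contains a coordinate vector. Then the pair is dual, or polynomial, or symmetric with $d=2$. Moreover $L\ge4$, and $B$ and $C$ are 3-connected.
\end{lemma}
\begin{proof}
The contact pair is linear and separating, and its dimensions are $k=K-m\ge2$ and $n=N-m\ge2$. If $m=0$, then Lemma \ref{lem:vosper} gives the result. Suppose that $m\ge1$. Then $L>k+n$, so the contact pair is polynomial by Lemma \ref{lem:vosper}. Write $P_j=P_j(t)$ and $D=k+n-2$. After rescaling coordinates,
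\[
B'=P_k,\qquad C'=P_n,\qquad X'=P_{D+1}.
\]
Take generic $p\in P_{k-1}$, $q\in P_{n-1}$ and $a,b\in\CC$. Then $((t-a)p,(t-b)q)$ and $((t-b)p,(t-a)q)$ are solutions for the same point of $X'\cap X^\circ$. Define the skew form
\[
\omega(\eta,\eta')=\sum_{i=1}^m\Bigl[\eta^\intercal(qb_i)\;\eta'^\intercal(pc_i)-\eta'^\intercal(qb_i)\;\eta^\intercal(pc_i)\Bigr].
\]
The difference between the forms \eqref{eq:form} of the two solutions is $(a-b)\,\omega(\eta,t\eta)$. Hence
\begin{equation}\label{eq:iso}
\omega(\eta,t\eta)=0\qquad\text{for all }\eta\in P_{D+1}^\perp .
\end{equation}
Recall that $P_j^\perp=\rho P_{L-j}$, where $\rho_\ell=\prod_{i\ne\ell}(t_\ell-t_i)^{-1}$. Put $\omega_{ij}=\omega(\rho t^i,\rho t^j)$ for $0\le i,j<L-D$. Polarizing \eqref{eq:iso} gives $\omega_{i,j+1}=\omega_{i+1,j}$. So this matrix is Hankel and skew-symmetric, and it must be zero. In other words, $\omega$ vanishes on $P_D^\perp$, and
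\[
\sum_i qb_i\otimes pc_i=\sum_i pc_i\otimes qb_i\qquad\text{in }(\CC^L/P_D)^{\otimes2}.
\]
The vectors $qb_i$ are independent modulo $P_D$, because the vectors $(t-b)qb_i$ are independent modulo $P_{D+1}$. The same holds for the vectors $pc_i$. The two families therefore have the same span modulo $P_D$. Since $qB'$ and $pC'$ lie in $P_D$,
\begin{equation}\label{eq:W}
W:=qB+P_D=pC+P_D,\qquad\dim W=m+D .
\end{equation}

Suppose that $k\ge3$, and fix $q$. Then $W$ does not depend on $p$, so $pC\subset W$ for all $p\in P_{k-1}$. Factor a generic $p$ as $(t-s)p_1$ with $p_1\in P_{k-2}$. The space $W_0=p_1C+P_{D-1}$ has dimension at least $m+D-1$, and $W_0+tW_0\subset W$. Thus
\[
\dim(W+tW)\le2\dim W-\dim W_0\le m+D+1 .
\]
But $W+tW$ contains the tangent space $(t-b)qB+(t-a)pC$, whose dimension is $2m+D+1$. This contradicts $m\ge1$. The case $n\ge3$ is the same.

So $k=n=2$. Then $p$ and $q$ are constant, \eqref{eq:W} reads $B=C$, and $d=d(P_2,P_2)=2$.

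It remains to check that $B=C$ is 3-connected. If $\kappa_B(S)=0$ for a proper nonempty $S$, then $f(S)+f(S^c)=2K-2$, which contradicts rigidity. If $S$ is a cut with functional $\beta$, replace a generic $(w,x)$ by $\bigl(\frac{\beta(w)}{\beta(x)}x,\frac{\beta(x)}{\beta(w)}w\bigr)$ on $S$ and leave it unchanged on $S^c$. This is a solution, and it is a different one because $r_B(S)\ge2$. Its ratio is constant on $S^c$, which is impossible for a separating pair.
\end{proof}

To pass from separating pairs to irreducible ones, we need to know how a collapse depends on $w$. For a partition $\pi$, define
\[
Q=\Bigl(\bigoplus_{S\in\pi}B|_S\Bigr)\Big/B .
\]
Let $\Phi_S\subset Q$ be the image of $B|_S$, which has dimension $\kappa_B(S)$. Let $v_S(w)\in\Phi_S$ be the class of $w\one_S$. Then $B_\pi(w)=\{\sigma:\sum_S\sigma_Sv_S(w)=0\}$.

\begin{lemma}\label{lem:span}
Suppose that $B_\pi(w)$ is simple for generic $w$. Then the vectors $v_S(w)$ span $Q$, and
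\[
\dim B_\pi(w)=K-\sum_{S\in\pi}(r_B(S)-1).
\]
As $w\in B$ and $\sigma\in\CC^\pi$ vary, the tuples $(\sigma_Sv_S(w))_S$ are dense in $\prod_S\Phi_S$.
\end{lemma}
\begin{proof}
Let $T=B+\spn\{w\one_S:S\in\pi\}$. Apply \eqref{eq:maxrank} to the map $\sigma\mapsto\sum\sigma_Sv_S(w)$. For $\sigma\in B_\pi(w)$ it gives $\sigma B\subset T$, and hence $\sigma T\subset T$. By simplicity we can choose $\sigma$ with distinct entries, so $T=\bigoplus B|_S$. This proves the first two claims. It also shows that $(w,\sigma)\mapsto\sigma w\in\bigoplus B|_S$ has a surjective differential at $(w,\one)$, which proves the last.
\end{proof}

\begin{lemma}\label{lem:pencil}
Let $A\subset\CC^j$ be 3-connected, with $j\ge4$. Let $A^-\subset A^+\subset\CC^j$ satisfy $\dim A^+=\dim A^-+2$, and let $A_\theta$, $\theta\in\mathbb P^1$, be the subspaces strictly between them. If $A_\theta\sim A$ for generic $\theta$, then some coordinate vanishes on $A^-$.
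\end{lemma}
\begin{proof}
The Pl\"ucker coordinates $p_I(\theta)$ of $A_\theta$ are linear forms in $\theta$ with no common zero. They are nonzero exactly for the bases $I$ of $A$. Write $A_\theta=\varphi(\theta)A$. We can take $\varphi$ to be rational, because the condition $\varphi A\subset A_\theta$ is linear in $\varphi$.

Let $\theta_0$ be the zero of some nonzero $p_I$, and let $\nu_e$ be the order of $\varphi_e$ at $\theta_0$. As $I$ runs over the bases, the order of $p_I$ at $\theta_0$ equals $\sum_{e\in I}\nu_e$ plus a constant, and it takes exactly the values $0$ and $1$. By the greedy algorithm for matroids,
\[
1=\max_I\sum_{e\in I}\nu_e-\min_I\sum_{e\in I}\nu_e=\sum_{i\in\mathbb Z}\kappa_A(\{e:\nu_e\ge i\}).
\]
Since $A$ is 3-connected, $\nu=c\one\pm\one_{\{e\}}$ for some $c$ and $e$.

If the sign is positive, then $p_I(\theta_0)=0$ for all $I\ni e$. So coordinate $e$ vanishes on $A_{\theta_0}\supset A^-$, as required. If the sign is negative, then $\theta_0$ is the zero of exactly those $p_I$ with $e\notin I$.

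Suppose that the sign is negative at every such $\theta_0$, and let $Z$ be the set of the coordinates $e$ that occur. Each $p_I$ has one zero, so each basis omits exactly one element of $Z$. Hence $\kappa_A(Z)=0$, so $Z=[j]$ and $\dim A=j-1$. But then $\kappa_A\le1$, which contradicts 3-connectivity.
\end{proof}

\begin{lemma}\label{lem:const}
Split the parts of $\pi$ into two families $\pi_0$ and $\pi_1$, with $|\pi_0|\ge4$. Let $E$ be the union of the parts in $\pi_0$. Suppose that, for generic $w$, the space $B_\pi(w)$ is simple and $B_\pi(w)|_{\pi_0}\sim A$, where $A$ is 3-connected and does not depend on $w$. Then
\[
\dim A=r_B(E)-\sum_{S\in\pi_0}(r_B(S)-1),\qquad\text{and}\qquad\kappa_{B|_E}(S)=1\quad\text{for all }S\in\pi_0 .
\]
\end{lemma}
\begin{proof}
For $v\in\prod\Phi_S$, put $R(v)=\{\sigma\in\CC^\pi:\sum\sigma_Sv_S=0\}$ and $Q_1=\spn\{v_F:F\in\pi_1\}$. Let
\[
A(v)=R(v)|_{\pi_0}=\Bigl\{\sigma\in\CC^{\pi_0}:\sum_{S\in\pi_0}\sigma_Sv_S\in Q_1\Bigr\}.
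\]
Take $v$ generic. By Lemma \ref{lem:span}, its vectors span $Q$, the space $R(v)$ is simple, and $A(v)\sim A$.

We first show that $\Phi_F\subset Q_1$ for each $F\in\pi_1$. Otherwise choose $v'\in\Phi_F\setminus Q_1$, and let $Q_2$ be the span of the $v_{F'}$ with $F'\in\pi_1\setminus F$. Since $v_F$ is generic in $\Phi_F$, the vectors $v_F$ and $v'$ are independent modulo $Q_2$. Coordinate $F$ is nonzero on $R(v)$, so $v_F$ lies in the span of the other vectors of $v$. Hence the map
\[
\CC^{\pi_0}\to Q/Q_2,\qquad\sigma\mapsto\sum_{S\in\pi_0}\sigma_Sv_S,
\]
is onto. Let $A^-$ be its kernel, and let $A^+$ be the preimage of $\spn(v_F,v')$. The subspaces between them are obtained from $A(v)$ by replacing $v_F$ with a combination of $v_F$ and $v'$. By Lemma \ref{lem:pencil}, some coordinate $S\in\pi_0$ vanishes on $A^-$. Then $\sigma_F=0$ implies $\sigma_S=0$ on $R(v)$, which contradicts simplicity.

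Therefore $Q/Q_1=(\bigoplus_{S\in\pi_0}B|_S)/B|_E$. The vectors $v_S$ with $S\in\pi_0$ span this space, and $A(v)$ is their space of relations. This gives the formula for $\dim A$.

Now fix $S\in\pi_0$. The image of $\Phi_S$ in $Q/Q_1$ has dimension $\kappa_{B|_E}(S)$. It is nonzero, since $A$ contains no coordinate vector. Replace $v_S$ by another generic $v_S'\in\Phi_S$. This changes $A(v)$ to $\varphi A(v)$ for some $\varphi$, and it leaves the subspace
\[
A_0=\{\sigma\in A(v):\sigma_S=0\}\subset\CC^{\pi_0\setminus S}
\]
unchanged. If $G$ is the larger side of a bipartition of $\pi_0\setminus S$, then $\kappa_{A_0}(G)\ge\kappa_A(G)-1\ge1$. So $A_0$ does not split along any bipartition, and $\varphi A_0=A_0$ forces $\varphi$ to be constant off $S$. Comparing a relation $\sigma\in A(v)$ that has $\sigma_S\neq0$ with the relation $\varphi\sigma$, we see that $v_S$ and $v_S'$ are proportional modulo $Q_1$. Hence $\kappa_{B|_E}(S)=1$.
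\end{proof}

We can now prove the theorem.

\begin{proof}[{\bf Proof of Theorem \ref{thm:irr}}]
The pair is rigid by Lemma \ref{lem:dim}. Suppose that $d\ge2$. Among the partitions into level sets of ratios of different solutions over $X^\circ$, let $\pi$ have the fewest parts. Then $|\pi|\ge2$. By the restriction principle, the collapse $(B_\pi(w),C_\pi(x))$ at generic $(w,x)$ is separating.

Suppose that one subspace of a separating pair, say the second, contains the coordinate vector at $e$. By rigidity the first does not. Deleting $e$ then lowers the sum of the dimensions by one. Each solution of a generic instance on the remaining coordinates extends uniquely, since it determines $w_e\neq0$ and then $x_e=y_e/w_e$. So the pair remains separating.

Delete coordinates of the collapse in this way for as long as possible. Let $\pi_1$ be the deleted parts and $\pi_0$ the remaining ones. These choices can be made independently of the generic $(w,x)$. Let $k$ and $n$ be the dimensions of the remaining pair. By Lemma \ref{lem:span},
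\begin{equation}\label{eq:count}
k+n+|\pi_1|=K+N+|\pi|-f(\pi).
\end{equation}
Since $f(\pi)\ge K+N$, we get $|\pi_0|\ge k+n$. So Lemma \ref{lem:core} applies to the remaining pair.

The three alternatives in that lemma are constructible conditions, so one of them holds for all generic $(w,x)$. In each alternative, either subspace determines the other up to $\sim$. For a polynomial pair, this is because either subspace determines the nodes up to a M\"obius transformation. But the first subspace depends only on $w$, and the second only on $x$. Hence both are constant up to $\sim$, and Lemma \ref{lem:const} applies to $B$ and to $C$. It gives
\[
k+n=f(E)+1+|\pi_0|-\sum_{S\in\pi_0}f(S).
\]
Combining this with \eqref{eq:count}, we obtain
\[
f(E)+\sum_{F\in\pi_1}f(F)=K+N-1 .
\]
As the pair is overdetermined, $\pi_1$ is empty and $E=[L]$. Lemma \ref{lem:const} now gives $\kappa_B(S)=\kappa_C(S)=1$ for each of the at least four parts of $\pi$. There is no cut, so all parts are singletons. Thus $(B,C)$ itself is polynomial, dual, or symmetric with $d=2$.

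It remains to count the solutions in the three families. For a polynomial pair, $L\ge K+N$ samples determine the product polynomial, and a solution is a choice of $K-1$ of its $K+N-2$ roots. For a symmetric pair, exchanging the factors gives $d\ge2$. So $d=2$ by the above, unless the pair is also polynomial or dual.

For a dual pair, we may take $C=B^\perp$. Then $X=\one^\perp$ by dimension. The solutions for $y$ are the points $[w]\in\mathbb P(B)$ with $y/w\perp B$, that is, the critical points of $\prod_\ell w_\ell^{y_\ell}$. For generic exponents with sum zero, the number of these points is the beta invariant \cite{Var,OT}. Since the pair is irreducible and $\kappa_B=\kappa_C$, both subspaces are 3-connected, and hence simple because $L\ge4$. So $d\ge2$ by Lemma \ref{lem:two}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

Two different solutions $(w,x)$ and $(w',x')$ over $X^\circ$ generate a family of ambiguous instances. With $t=w'/w=x/x'$, set
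\begin{equation}\label{eq:family}
w_a=w'-aw=(t-a)w\in B,\qquad x_b=x-bx'=(t-b)x'\in C .
\end{equation}
Then $w_ax_b=w_bx_a$. As $(a,b)\to(\infty,0)$, the solutions $(w_a,x_b)$ and $(w_b,x_a)$, suitably normalized, tend to the two given ones. In particular, $w_ax_b\in X^\circ$ for generic $(a,b)$.

\begin{proof}[{\bf Proof of Theorem \ref{thm:gen}}]
Part (a) is Lemma \ref{lem:dim}. In (b), a part that is not overdetermined could be subdivided without increasing $f(\pi)$, which contradicts (a) or the choice of $\pi$. The rest of (b) is Lemma \ref{lem:tight}.

For (c), let $S$ be a cut. Write $f_1$ for the function $f$ of the piece on $S$, and $*$ for its extra coordinate. For $F\subset S$, we have $f_1(F)=f(F)$ and
\[
f(F\cup S^c)=f_1(F\cup *)+f(S^c)-1 .
\]
So replacing $*$ by $S^c$ changes the value of every partition by the same constant. Hence this piece is overdetermined, and so is the other. Also, $S$ is rigid. Otherwise, since $f(S)+f(S^c)=K+N$, Lemma \ref{lem:dim} would give a nontrivial partition of $[L]$ with value at most $K+N-1$. Likewise $S^c$ is rigid.

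We claim that a generic $y$ determines the unmeasured product $\beta(w)\gamma(x)$. Near a generic $(w,x)$, follow a second solution $(w',x')$ analytically, and put
\[
c=\frac{\beta(w')\gamma(x')}{\beta(w)\gamma(x)} .
\]
This function is invariant under scaling $w$ and $x$. Once $\beta(w)$ and $\gamma(x)$ are fixed, the restrictions of $(w,x)$ to $S$ and to $S^c$ are independent variables. If either restriction is held fixed, then rigidity of that side leaves finitely many values for $c$. So $c$ is locally constant. Applying this to \eqref{eq:family} gives
\[
\beta(w_b)\gamma(x_a)=c\,\beta(w_a)\gamma(x_b)
\]
on an open set of $(a,b)$, and hence identically. Setting $a=b$ gives $c=1$, which proves the claim.

Thus every solution for $y$ restricts to solutions of the same two generic instances on the pieces. Conversely, solutions of these two instances can be scaled to agree at $*$, and they then glue to a unique solution for $y$.
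\end{proof}

\subsection{Proof of Theorem \ref{thm:sign}}

We begin with square pairs.

\begin{lemma}\label{lem:real}
Let $(B,C)$ be a real, rigid, square pair, and let $g$ be a nonzero polynomial on $\CC^L$. There is a real $y$ with $g(y)\ne0$ whose solutions are all real.
\end{lemma}
\begin{proof}
By Tarski's transfer principle, it suffices to prove this over the real closed field of real Puiseux series in $\epsilon$. Take $y_\ell=\epsilon^{M^\ell}$ for a large integer $M$. Then $g(y)\neq0$, and no nontrivial signed sum of the exponents vanishes. Let $(w,x)$ be a solution in complex Puiseux series, scaled so that $w_1=1$.

Call the level sets of $\ell\mapsto\val w_\ell$ the \emph{levels} of $w$. Listed by decreasing valuation, each level raises the rank $r_B$ of the union, so there are at most $K$ of them. Likewise $x$ has at most $N$ levels. Form a bipartite multigraph on the levels of $w$ and of $x$, in which edge $\ell$ joins the two levels that contain $\ell$. A cycle would give a vanishing signed sum of exponents. So the graph is a forest with $K+N-1$ edges. It is therefore a tree on $K+N$ vertices, and each level raises the rank by exactly one.

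Thus, if $\ell$ and $\ell'$ lie in the same level of $w$, coordinate $\ell$ of $B$ is a real combination of coordinate $\ell'$ and of coordinates where $w$ has higher valuation. It follows that, for any nonzero $u$ in the span of $B$ over the Puiseux series, the minimizers of $\val(u_\ell/w_\ell)$ form a union of levels of $w$. The same holds for $C$ and $x$.

Let $u=\bar w-w$ and $v=\bar x-x$. Since $y$ is real, $u/w=-v/\bar x$. If $u\ne0$, then the minimizers of $\val(u_\ell/w_\ell)$ form a union of levels of $w$ and also a union of levels of $x$. The graph is connected, so every $\ell$ is a minimizer. This contradicts $u_1=0$. Hence $w$ and $x$ are real.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sign}}]
Suppose that $d<\infty$, and choose $X^\circ$ invariant under conjugation. Real choices of $(w,x,\lambda)$ are Zariski dense, so Lemma \ref{lem:contact} gives a real contact pair. Project it to a basis of $X'$, as in Lemma \ref{lem:two}, and apply Lemma \ref{lem:real}. We obtain a real $y\in X^\circ$ with $d$ real solutions. Near each real solution over $X^\circ$, the product map is a local diffeomorphism, modulo scaling, onto the real points of $X^\circ$. So real solutions persist under small real perturbations of the signals. This proves the last assertion.

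Clearly (i) implies (ii), and (ii) implies (iii). If $d=\infty$, then the constant rank theorem gives inequivalent real solutions arbitrarily near a generic real $(w,x)$, so (iii) fails.

If $2\le d<\infty$, take two different real solutions over $X^\circ$ and form the family \eqref{eq:family}. Choose generic real $a\ne b$ smaller than all entries of $t$. Then $(w_a,x_b)$ and $(w_b,x_a)$ have the same signs and the same product, which lies in $X^\circ$. They are different solutions because $t$ is not constant. Both persist under small perturbations, with their signs. So (iii) fails on a nonempty open set.
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:test}}]
Step 1 is correct because $\dim T=\dim X$ at a generic point. By Lemma \ref{lem:contact}, Step 2 produces a linear pair that contains all $d$ solutions for $wx$, in the form $(\sigma,1/\sigma)$.

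If $\sigma_e=\sigma_{e'}$ holds on one of the spaces, then $\{e,e'\}$ is rigid, and Step 3 collapses this set at $(\one,\one)$. The step keeps every solution $(\sigma,1/\sigma)$. It also keeps the pair linear, by Lemma \ref{lem:lincol} and the restriction principle. So if both spaces end as $\spn(\one)$, then $d=1$.

Otherwise, merge the coordinates that agree on both final spaces. At least two coordinates remain. Both spaces contain $\one$, so proportional coordinates are equal, and the merged spaces are simple. Lemma \ref{lem:two} and the restriction principle give $d\ge2$.
\end{proof}

\section{Examples}\label{sec:ex}

A subspace $B$ has \emph{full spark} if $r_B(S)=\min(|S|,K)$ for all $S$.

\begin{corollary}\label{cor:spark}
Let $B$ and $C$ have full spark, with $K,N\ge2$. Then $d=1$ if and only if $L\ge K+N$ and the pair is not polynomial, dual or symmetric.
\end{corollary}
\begin{proof}
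If $L<K+N$, then the pair is either not rigid or linear, and $d\ge2$ by Lemma \ref{lem:two}. Let $L\ge K+N$. Since $f(S)\ge\min(|S|,K+N-1)$, the pair is overdetermined. Since $B$ is 3-connected, there is no cut. Now apply Theorem \ref{thm:irr}.
\end{proof}

For partial Fourier subspaces of prime length, the answer depends on whether the Cauchy--Davenport inequality is strict.

\begin{corollary}\label{cor:fourier}
Let $L$ be prime, and let $I,J\subset\mathbb Z_L$ have at least two elements each. Generic signals supported on $I$ and $J$ are determined up to scaling by their circular convolution if and only if
\[
|I+J|\ge|I|+|J|\qquad\text{and}\qquad J\text{ is not a translate of }I .
\]
\end{corollary}
\begin{proof}
Let $B$ and $C$ be spanned by the characters indexed by $I$ and $J$. They have full spark by Chebotar\"ev's theorem \cite{Tao}, and their products span a space of dimension $|I+J|$. If $|I+J|<K+N$, then the pair is either not rigid or linear, so $d\ge2$ by Lemma \ref{lem:two}.

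Otherwise $L\ge K+N$, and the pair is neither polynomial nor dual, since the products of those pairs span at most $K+N-1$ dimensions. Suppose that $C=\varphi B$. Both spaces are invariant under the cyclic shift, so the ratio of $\varphi$ to its shift preserves $B$. This ratio is constant because $B$ is 3-connected. Thus $\varphi$ is a multiple of a character, and $J$ is a translate of $I$. Conversely, translates give a symmetric pair. Corollary \ref{cor:spark} completes the proof.
\end{proof}

For instance, let $L=7$ and $I=\{0,1,3\}$. The support $J=\{0,1,2\}$ gives one solution. The translate $J=\{1,2,4\}$ gives two. The support $J=\{1,2,3,5\}$, which is the complement of $-I$, gives a dual pair with $\binom52=10$ solutions.

Finally, let $G$ be a simple 3-connected graph whose planar rigidity matroid is connected. Let $B=C$ be the space of edge differences $(z_i-z_j)_{ij\in G}$. If $w\in B$ describes a framework in the plane $\CC$, then its squared edge lengths are $w\bar w$, and the rigidity matroid is the algebraic matroid of $X$ \cite{Ber}. By Lemma \ref{lem:dim}, connectivity of this matroid makes the pair overdetermined. There is no cut, because the cycle matroid of $G$ is 3-connected. The quadratic forms $(z_i-z_j)^2$ are linearly independent, so the products span $\CC^L$ and the pair is neither polynomial nor dual. Theorem \ref{thm:irr} gives $d=2$. The two solutions are the framework and its mirror image, so $G$ is generically globally rigid, as was proved in \cite{JJ}.

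\end{document}
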